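# Labelling to Obtain Short Alternating Paths

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper determines how many labels the vertices of a graph must carry if backtracking is to yield nearly shortest alternating paths. Balinski [2] replaced the shrinking of odd cycles by labels, from which a simple alternating path to an exposed root is read off one pointer at a time. He observed that memory competes with the number of steps, and that a theory of this competition was lacking. We give such a theory for the labels themselves, counting the steps of the backtracking.

On graphs with $n$ vertices, the paths given by one label per vertex can be forced to be too long by a factor $\Theta(n)$. With two labels the factor is $\Theta(\sqrt n)$. For a fixed factor greater than 1, $\Theta(\log n)$ labels per vertex suffice and are necessary in the worst case, even on average over the vertices. We find the worst-case number of labels at a vertex, up to absolute constants, for every factor.

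Section 2 states the results and reviews the search for shortest alternating paths. Sections 3 and 4 give the labelling rules and justify them. Section 5 treats one and two labels, and Section 6 gives the lower bounds.

## 2. THE PROBLEM

Let $G$ be a finite simple graph, $M$ a matching, and $r$ an exposed vertex. Write $x'$ for the mate of $x$. An *even path* to $x$ is a simple alternating path from $r$ which is trivial or ends with the matching edge $x'x$. Its *length* is its number of matching edges. Let $d(x)$ be the least such length, and call $x$ *reachable* if $d(x)<\infty$. An odd alternating path to a matched vertex extends to an even path to its mate, so odd paths need no separate treatment. We delete all exposed vertices other than $r$.

A *labelling* is a rooted tree whose nodes, called *labels*, are stored at vertices, subject to three conditions.

1. The root is stored at $r$. If a label at $x$ has its parent at $u$, then $ux'$ is an edge not in $M$.
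2. Backtracking from any label, through $x,x',u,u',\ldots$, traces a simple path.
3. Every reachable vertex carries a label.

The *width* is the largest number of labels at a vertex, and the *size* is the total number of labels. Let $\ell(x)$ be the least depth of a label at $x$. The labelling has *stretch* $\sigma$ if $\ell(x)\le\sigma d(x)$ for all reachable $x$. Width 1 is the format of [2]: the second component of the label of $x$ is $x'$, and the first component of the label of $x'$ is $u$.

**Theorem 1.** *Let $W(n,\sigma)$ be the least $k$ such that every $(G,M,r)$ with at most $n$ vertices has a labelling of width at most $k$ and stretch $\sigma$. For $n\ge3$ and $\sigma\ge1+1/n$,*

$$W(n,\sigma)=\Theta\left(\frac{\log(2+(\sigma-1)n)}{\log\sigma}\right),$$

*with absolute implied constants.*

Stretch $1+1/n$ forces shortest paths, so these require width $\Theta(n)$ in the worst case.

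**Theorem 2.** *For $n\ge3$ and $\sigma\ge2$, the size needed for stretch $\sigma$ on graphs with at most $n$ vertices is, in the worst case, $\Theta(n+n\log n/\log\sigma)$.*

**Theorem 3.** *If $d(x)\le R$ for all reachable $x$, there is a labelling of width 1 and stretch $3R$, hence of depth at most $3R^2$. For every integer $R\ge2$ there is such a graph in which every labelling of width 1 has depth at least $\lfloor R^2/4\rfloor$.*

**Corollary.** *The best stretch that width $k$ guarantees on $n$ vertices is $\Theta(n)$ for $k=1$ and $\Theta(\sqrt n)$ for $k=2$. For each fixed $k$ it is $\Omega(n^{1/k})$ and $O(n^{c/k})$, where $c$ is an absolute constant.*

That width 1 is always attainable is due to Witzgall and Zahn [13]; see also [2]. The same format underlies the cherry trees of [4] and [1]. These constructions do not aim at short paths.

Shortest alternating paths are found by the methods of [10], [6], [9] and [7]. It is well known that an initial part of a shortest path need not be shortest [12]. Those methods store a bounded number of words per vertex, but recover a path recursively rather than by backtracking. Our lower bounds concern labellings as defined above and do not apply to such encodings. I know of no earlier work on the trade-off between width and stretch.

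We shall need Edmonds' search [5], scheduled to find shortest paths as in [6] and [9]. It is reviewed here with proofs of the properties we use.

The search keeps an alternating tree whose nodes are *inner* vertices and maximal *blossoms*. A blossom $B$ is a set of vertices, all matched within $B$ except for its *base* $b(B)$. Vertices in blossoms are *outer*, and each outer $x$ has an even path $P(x)$, of length $p(x)$. Initially the only node is $\{r\}$, and a clock $s$ stands at 0. Put

$$\eta(x)=s-p(x)\ \ (x\text{ outer}),\qquad \eta(x)=p(x')-s\ \ (x\text{ inner}),$$

and $\eta(x)=0$ elsewhere. The clock advances unless one of the following steps applies to an edge $uw\notin M$ with $u$ outer and $\eta(u)+\eta(w)=1$.

*Grow.* The vertex $w$ is not in the tree. Attach it as an inner vertex below the node of $u$, and attach the trivial blossom $\{w'\}$ below it. Put $P(w')=P(u)ww'$. We call $w'$ *early*.

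*Shrink.* The vertex $w$ is outer and lies in a different node from $u$. The nodes of the cycle closed by $uw$ are united into a blossom $B$. The blossoms among them are its *children*. The one nearest the root is its *top child* $B_0$, and $b(B)=b(B_0)$. Each inner vertex $v$ of the cycle becomes outer; we call it *late* and say it is *born in* $B$. If $v$ is on the side of $w$, then $P(v)$ consists of $P(u)$, the edge $uw$, and $P(w)$ backwards as far as $v$. The other side is symmetric. Put

$$t(B)=p(u)+p(w)+1=2s,\qquad \tau(B)=t(B)-2p(b(B)).$$

The number $t(B)$ corresponds to the tenacity of [10].

The blossoms form a laminar family. Let $s(x)$ be the time at which $x$ becomes outer. Then $p(x)=s(x)$ for early $x$. For late $x$ the mate is early, and $p(x)+p(x')=2s(x)$. Hence $p(x)\ge s(x)$ in both cases, and neither step changes $\eta$.

For an early vertex $w'$ as above, put $\pi(w')=u$. For a late vertex $v$, let $C(v)$ be the child with base $v'$, and let $\pi(v)$ be the vertex of $P(v)$ just before it enters $C(v)$. This is an end of $uw$ or another vertex born in $B$. In every case $P(\pi(x))$ is an initial part of $P(x)$. Write $x\preceq y$ if $x$ is obtained from $y$ by applying $\pi$ zero or more times.

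**Lemma 1.**

(i) *Every reachable $x$ becomes outer, and $p(x)=d(x)$.*

(ii) *If $x\in B$, then $b(B)\preceq x$, the path $P(b(B))$ meets $B$ only in $b(B)$, and the rest of $P(x)$ lies in $B$.*

(iii) *If $P(x)$ meets a blossom $C$, it does so in a single subpath. Up to direction, this subpath is the part of some $P(c)$ from $b(C)$ to $c$.*

(iv) *If $C\subseteq B$ are nontrivial blossoms, then $0\le t(B)-t(C)\le\tau(B)-\tau(C)$. Also $d(x)-d(b(B))\le\tau(B)$ for $x\in B$.*

(v) *If $v$ is born in $B$, then $d(v)-d(b(B))\ge\tau(B)/2$, and $d(x)+d(x')\ge t(B)$ whenever $v\preceq x$.*

*Proof.* (i) Let $\lambda(e)$ be the sum of $\eta$ over the ends of $e$, frozen once both ends lie in one blossom. Then $\lambda=0$ on $M$. Off $M$ we have $\lambda\le1$, since a step is taken whenever an increasing $\lambda(e)$ reaches 1.

Let $Q$ be an even path to $x\ne r$, and put $\Phi=\lambda(Q\setminus M)-\lambda(Q\cap M)$. This is at most the length of $Q$. For a node $X$, let $c(X)$ be the number of nonmatching edges of $Q$ leaving $X$ minus the number of matching ones. Then $\Phi$ grows at the rate $\sum c(X)$ over maximal blossoms minus $\sum c(X)$ over inner vertices.

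We have $c(X)\ge-1$, with $c(X)\ge0$ at the root, and $c(X)$ is odd exactly when $X$ contains just one end of $Q$. An inner vertex has $c=0$, unless it is $x$, when $c=-1$. So the rate is at least 0, 1 or 2 according as $x$ is outer, outside the tree, or inner. Thus $\Phi\ge s-\eta(x)$ at all times. Since $\eta(x)\le0$ until $x$ is outer, $x$ must become outer, and then $\Phi\ge p(x)$.

(ii), (iii) Both steps preserve the following property. The path $P(x)$ follows the tree from the root to the node of $x$, it crosses each maximal blossom $X$ on the way in one subpath starting at $b(X)$, and $b(X)\preceq x$. Applied when $B$ is formed, this gives (ii).

The subpath in $X$ ends at $x$, or at $\pi(b(Y))$ where $Y$ is the next blossom. This gives (iii) for the paths which exist just after $C$ is formed. A later path inherits its intersection with $C$, possibly reversed, from $P(u)$ or $P(w)$.

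(iv) The blossom $C$ is formed no later than $B$, and $b(B)\preceq b(C)$. This gives the first assertion. An early $x\in B$ has $d(x)\le t(B)/2$. A late one has $d(x)\le t(B)-d(x')\le t(B)-d(b(B))$.

(v) We have $d(v)\ge s(v)=t(B)/2$ and $s(x)\ge s(v)$. If $x$ is late, then $d(x)+d(x')=2s(x)$. If $x$ is early, its mate becomes outer later or never, so $d(x')\ge s(x)=d(x)$. ∎

**Lemma 2.** *Let $\sigma\ge1$. Suppose that, at some stage of the search, each maximal blossom $B$ has a labelling rooted at $b(B)$, of width at most $k$, with $\ell(x)\le\sigma(d(x)-d(b(B)))$. Then the vertices outer at that stage can be labelled from $r$ with width at most $k$ and $\ell(x)\le\sigma d(x)$.*

*Proof.* For $b(B)\ne r$, make the root label of $B$ a child of a shallowest label at $\pi(b(B))$. The resulting paths follow the search tree, so they are simple, and the bounds add. ∎

An *ear* of a vertex set $U$ is an alternating path with nonempty interior outside $U$, whose first and last edges are not in $M$ and whose ends lie in $U$. The ends may coincide. To *run through* an ear from a label at one end is to create successive labels at the far ends of its matching edges. Running from both ends gives every interior vertex one label. This is the labelling associated with Lovász's ear decompositions [8].

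When $B$ is formed, the closed walk consisting of $P(u)$, $uw$ and $P(w)$ backwards contains an ear of $B_0$ lying in $B$. We call it *the ear of $B$*, and write $E(B)$ for its set of interior vertices. This set is closed under mates and contains all vertices born in $B$. By Lemma 1(iii):

> (E) If $E(B)$ meets a blossom $C\subsetneq B$, the ear crosses $C$ in one subpath of the form given in (iii), and $E(B)$ contains $b(C)$ and its mate.

For $x\in E(B)$, reading the closed walk from the appropriate end gives an even path to $x$. Its length $\theta_B(x)$ satisfies

$$\theta_B(x)+\theta_B(x')=t(B).\tag{1}$$

The part of the closed walk inside $B$ has $\tau(B)-1$ matching edges, counted with repetition.

## 3. LABELLING

Fix real numbers $q\ge2$ and $\rho>1$. The *type* of a nontrivial blossom $B$ is the pair

$$(\lfloor\log_q|B|\rfloor,\ \lfloor\log_\rho\tau(B)\rfloor).$$

Both entries are nondecreasing under inclusion. Join a blossom to its parent when they have the same type, and call the resulting subtrees *classes*. The grouping by size is a variant of the heavy path decomposition [11].

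**Theorem 4.** *Suppose every chain of blossoms contains at most $h$ types. Put $\sigma=2\rho-1$ if $q=2$, and $\sigma=20q\rho^2$ otherwise. Then there is a labelling of stretch $\sigma$ and width at most $15h+1$.*

Let $\mathcal K$ be a class, $B$ its largest member, and $b=b(B)$. We shall label $B$ from $b$ so that

$$\ell(x)\le\sigma(d(x)-d(b))\qquad(x\in B).\tag{2}$$

By Lemma 2 this suffices for the stretch.

A child of a member of $\mathcal K$ is *light* if it is not itself a member. A light blossom is trivial or is the largest member of another class. By induction it has its own labelling satisfying (2).

The light blossoms, together with the single vertices born in members of $\mathcal K$, partition $B$ into *cells*. The *principal vertex* of a cell is its base or its only vertex. The principal vertices other than $b$ are matched among themselves. We first label the reduced graph $\bar B$ in which each cell is shrunk to its principal vertex. Parallel edges are kept, and each label remembers the edge it uses.

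A label of $\bar B$ at $y$ with parent at $x$ is thus created by a *move*, which uses an edge $ac$ from the cell of $x$ to the cell of $y'$. The *exact route* of the move consists of:

- the *ascent* along $P(a)$ from $x$ to $a$;
- the edge $ac$;
- the *descent* along $P(c)$ backwards from $c$ to $y'$;
- the edge $y'y$.

The length of this route is the *weight* of the move. By (E), the ear of a member is also an ear in $\bar B$, and the exact routes of the moves along it follow that member's closed walk.

A vertex $v$ born in a member is *heavy* if $C(v)\in\mathcal K$. Let $y\ne b$ be principal and not heavy, and let $\bar\pi(y)$ be the principal vertex of the cell of $\pi(y)$. Then $\bar\pi(y)\preceq y$, and the part of $P(y)$ from $\bar\pi(y)$ to $y$ is the exact route of one move. We call it the *direct move* to $y$. Heavy vertices will be reached along selected ears.

**Rule 0** (choice of ears). *A member with at least two children in $\mathcal K$ is a "fork." Choose all forks. Then examine the other members from larger to smaller. Choose $A$ if its child in $\mathcal K$ exists, is not $A_0$, and meets no $E(A^*)$ with $A^*\supsetneq A$ chosen. Call such an $A$ a "loop."*

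The top child of a loop $A$ is light, so in $\bar B$ both ends of its ear are $b(A)$.

The next rules refer to a *main label* at each principal vertex, which is specified in Rule 3. Lemma 4 will show that the definitions are not circular.

**Rule 1** (loop labels). *For each loop $A$, run through its whole ear in both directions from the main label at $b(A)$.*

**Rule 2** (fork labels). *For each fork $A$, remove from $E(A)$ the vertices lying in $E(A^*)$ for a chosen $A^*\supsetneq A$. Each remaining piece is the interior of a shorter ear. Run through it from both ends. At an end in $A_0$, start from the main label. At any other end $e$, start from the label given to $e$ by the largest chosen $A^*$ with $e\in E(A^*)$.*

Say that a chosen $A$ *governs* $y$ if $y\in A\setminus A_0$. It is *active at* $y$ if, in addition, some heavy $v$ satisfies $b(A)\prec v\preceq y$.

**Rule 3** (main labels). *The main label at $b$ is the root. For another principal vertex $y$, consider the largest chosen $A$ with $y\in E(A)$. If it exists and is active at $y$, the label it gives to $y$ is the main label. Otherwise create a "direct" main label at $y$, by the direct move from the main label at $\bar\pi(y)$.*

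It remains to expand the cells. Let $\mathcal F$ be the subtree of labels of $\bar B$ formed by the fork labels and their ancestors. All descents are expanded exactly. The two remaining rules differ only in their ascents.

**Rule 4** (express expansion). *Expand $\mathcal F$ as follows. For each of its labels, say at $x$, form the union of the ascents of the moves leaving that label in $\mathcal F$. Attach a labelling of width 1 of this subgraph, rooted at $x$, and make those ascents along it.*

The labelling of width 1 exists by [13], or by Theorem 3, whose proof does not use this section.

**Rule 5** (ordinary expansion). *Expand every loop label and direct label, including those in $\mathcal F$. Start from the express copy of the parent if the parent is a fork label, and from its ordinary copy otherwise. For a loop label use the exact ascent. Attach the inductive labelling of each light blossom to the main label at its base, and use a shallowest label of it for the ascent of each direct move.*

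The two expansions share the root. In Rule 5 and below, an expanded main label means the express copy of a fork label and the ordinary copy of any other.

## 4. STRUCTURE OF THE LABELS AND VALIDITY OF THE RULES

**Lemma 3.** *Every heavy vertex lies in $E(A)$ for some chosen $A$. Every vertex lies in $E(A)$ for at most two loops $A$. There are fewer than $q-1$ forks, and so none if $q=2$.*

*Proof.* Let a heavy $v$ be born in $A$. If $A$ is chosen, we are done. If not, a larger chosen ear meets $C(v)$, and it contains $v$ by (E).

Suppose a vertex lies in $E(A_i)$ for three loops $A_1\supsetneq A_2\supsetneq A_3$. Then $E(A_1)$ meets the child of $A_2$ containing $A_3$, contrary to Rule 0.

The minimal members of $\mathcal K$ are disjoint, and each has more than $|B|/q$ vertices. So there are fewer than $q$ of them. The number of forks is at least one less. ∎

If $A$ is active at $y$, so is every larger chosen member governing $y$. Therefore $y\ne b$ receives a direct label exactly when it lies in no $E(A)$ with $A$ active at $y$. By Lemma 3, such a $y$ is not heavy, so the direct move in Rule 3 exists.

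**Lemma 4.** *Rules 1–3 define a labelling of $\bar B$.*

*Proof.* Let $D(x)$ consist of the vertices of $P(x)$ and of all blossoms which meet $P(x)$ but do not contain $x$. Lemma 1(ii), (iii) and laminarity give four facts.

(a) If $x\preceq y$, then $D(x)\subseteq D(y)$, and the part of $P(y)$ after $x$ avoids $D(x)$. Indeed, $P(y)$ never returns to a blossom it has left.

(b) $D(b(A))\cap A=\{b(A)\}$.

(c) If $z\in A_0$, then $D(z)\subseteq D(b(A))\cup A_0$. Indeed, a blossom which meets $A_0$ and omits $z$ lies inside $A_0$.

(d) If $x\in A\setminus A_0$, then $D(b(A))\cup A_0\subseteq D(x)\setminus\{x\}$.

A member governing $b(A)$ strictly contains $A$ and governs all of $A$. For principal $x$ and chosen $A$, put

$$T(x)=D(x)\cup\bigcup\{E(A^*):A^*\text{ is active at }x\},$$

$$T(A)=D(b(A))\cup A_0\cup\bigcup\{E(A^*):A^*\text{ governs }b(A)\}.$$

These sets have the following properties.

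(e) If $x\preceq y$, then $T(x)\subseteq T(y)$. For if $A$ is active at $x$, then $y\notin A_0$ by (a) and (d). So $A$ is active at $y$ or is contained in $D(y)$.

(f) If $z\in A_0$, then $T(z)\subseteq T(A)$. This follows from (c), since a member governing $z$ lies in $A_0$ or governs $b(A)$.

(g) If $A$ is active at $x$, then $T(A)\cup E(A)\subseteq T(x)$. If $A^*$ governs $b(A)$, then $T(A^*)\cup E(A^*)\subseteq T(A)$. Both follow from (d) and the remarks on larger governing members.

(h) By (b), $T(A)$ meets $A\setminus A_0$ only in ears of larger chosen members.

Give the root, or a direct label, at $x$ the rank $|D(x)|$. Give the labels created by $A$ the rank $|D(b(A))\cup A_0|+\tfrac12$. By (d), a label created by a member governing $x$ has rank less than $|D(x)|$. In particular, the main label at $x$ has rank at most $|D(x)|$.

By (a), each direct move starts from a label of smaller rank. So does each run of Rules 1 and 2: it starts from a main label in $A_0$, where (c) applies, or from a label of a member governing $b(A)$. Hence the definitions are not circular.

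We prove by induction on rank that all labels trace simple paths, that the main label at $x$ traces a path in $T(x)$, and that a label created by $A$ traces a path in $T(A)\cup E(A)$. For a main label created by an ear, the third assertion implies the second by (g).

*A direct label at $y$.* Put $x=\bar\pi(y)$. The vertices $y,y'$ avoid $D(x)$ by (a). If they lay in $E(A)$ with $A$ active at $x$, then $A$ would be active at $y$, and the label would not be direct. So they avoid $T(x)$. The extended path is therefore simple, and it lies in $T(y)$ by (e).

*Labels of a fork $A$.* By (f) and (g), the starting label of each run traces a path in $T(A)$. By (h), that path avoids the piece to be run through.

*Labels of a loop $A$.* The main label at $b(A)$ traces a path in $T(A)$, by (f). It suffices to show that this path meets $A$ only in $b(A)$. This is clear for the root.

Suppose the label is direct. An ear active at $b(A)$ cannot meet $A$, for by (E) it would contain $b(A)$. The assertion then follows from (b).

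Otherwise the label is created by the largest chosen $A^*$ with $b(A)\in E(A^*)$. By (E), no larger chosen ear meets $A$. So $T(A^*)$ avoids $A$, by (h). The path therefore avoids $A$ until its final run, which is along the ear of $A^*$. That run enters $A$ by the matching edge at $b(A)$. It has not visited $A$ earlier, because the ear crosses $A$ only once. ∎

A simple path of $\bar B$ visits each cell at most once, and Rules 4 and 5 replace each visit by a simple path inside the cell. They therefore produce a labelling of $B$.

**Lemma 5.** *Let the main label at $y$ be created by a loop $A$. Then the run from $b(A)$ to $y$ has weight at most $(2\rho-1)(d(y)-d(b(A)))$.*

*Proof.* Take a heavy $v$ with $b(A)\prec v\preceq y$. Then $v\in A$, so $v$ is born in a member $C\subseteq A$. By (1) and Lemma 1(v),

$$\theta_A(y)\le t(A)-d(y')\le d(y)+t(A)-t(C).$$

Since $A$ and $C$ have the same type, Lemma 1(iv), (v) give

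$$t(A)-t(C)\le\tau(A)-\tau(C)\le(\rho-1)\tau(C)\le2(\rho-1)\bigl(d(y)-d(b(A))\bigr).$$

The weight of the run is $\theta_A(y)-d(b(A))$, and the bound follows. ∎

**Lemma 6.** *Every expanded fork label has depth at most $10q\rho\,\tau(B)$.*

*Proof.* Write $\tau=\tau(B)$. An express path is simple and uses only edges of exact routes of moves in $\mathcal F$. It therefore suffices to bound the total weight of $\mathcal F$.

Fix a fork $A$. Its own moves have total weight at most $2\tau$. Each of its runs starts from a fork label, from the main label at one of the two ends of its ear, or from a label of a larger loop.

The ears of these larger loops all contain $b(A)$, so there are at most two of them. Their moves have total weight at most $4\tau$, and their runs start from the main labels at their bases.

This leaves at most four main labels. Trace each back until the root or a fork label is met. Direct moves have the same weight as the corresponding change in $d$. So by Lemma 5 and Lemma 1(iv), each trace has weight at most $(2\rho-1)\tau$.

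Every move of $\mathcal F$ is counted in this way for some fork. Each fork contributes at most $(8\rho+2)\tau\le10\rho\tau$, and there are fewer than $q$ forks. ∎

*Proof of Theorem 4.* We show by induction on $d(y)$ that the expanded main label at a principal vertex $y$ has depth at most $\sigma(d(y)-d(b))$.

For a direct label, the ascent is lengthened by a factor at most $\sigma$, and the rest of the move is exact. For a loop label, the run is exact and Lemma 5 applies.

If the main label is a fork label, then $q>2$, and some heavy $v\preceq y$ is born in a member $C$. Hence

$$d(y)-d(b)\ge\tau(C)/2\ge\tau(B)/(2\rho).$$

By Lemma 6 the depth is at most $20q\rho^2(d(y)-d(b))$.

The labellings attached to the light blossoms now give (2) at the remaining vertices. Note that loop runs and express paths do not use those labellings. This is why the stretch does not multiply from one class to the next.

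We turn to the width. A vertex of $\bar B$ carries at most two loop labels, one fork label and one direct label. These give at most three ordinary and four express copies. Consider a nonprincipal vertex in the cell of $x$. Apart from the inductive labelling of its cell, it receives:

- at most 7 labels from descents, one for each copy of a label at $x'$;
- at most 4 labels from express ascents;
- at most 4 labels from ordinary loop ascents. At most two runs continue through $x$, and at most two start there, since the cell is the top child of at most one loop.

So a class adds at most 15 labels to any vertex of its largest member. The classes whose largest members contain a given vertex have distinct types. Lemma 2 completes the proof. ∎

*Upper bounds in Theorems 1 and 2.* If $\sigma>160$, take $q=\rho=(\sigma/20)^{1/3}$. Then

$$h\le1+2\log_qn=O(1+\log n/\log\sigma).$$

If $\sigma=1+\varepsilon\le160$, take $q=2$ and $\rho=1+\varepsilon/2$. The numbers $\tau(B)$ are integers in $[1,n]$. Treating those below $1/\varepsilon$ separately, we see that the second entry of a type takes at most $1/\varepsilon+2+\log_\rho(\varepsilon n)$ values. The first takes at most $1+\log_2n\le1+1/\varepsilon+\log_2(\varepsilon n)$ values.

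Both entries are monotone along a chain, so $h$ is at most the sum of these two numbers. This is $O(\varepsilon^{-1}\log(2+\varepsilon n))$, as required. Finally, the size is at most $n$ times the width. ∎

## 5. ONE AND TWO LABELS

The plan of the next proof is to absorb all neighbours of the root, shrink, and repeat. Chvátal and Thomassen [3] used this plan for orientations of small radius. Here the difficulty is to absorb the neighbours at depth $O(R)$.

**Lemma 7.** *Suppose every vertex of $G$ has $d(x)\le R$. Then some set $U$ containing $r$ and all its neighbours, with $U\setminus\{r\}$ closed under mates, has a labelling within $G[U]$ of width 1 and depth at most $3R$.*

*Proof.* Take a maximal family of ears of $\{r\}$ with disjoint interiors, each having at most $2R$ matching edges. Let $U_1$ consist of $r$ and their vertices. Running through them labels $U_1$ with depth at most $2R$.

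Let $a\notin U_1$ be a neighbour of $r$. An *escape* from $a$ is a simple alternating path which starts with $aa'$ and ends on first reaching $U_1$. Reversing an even path to $a$ gives an escape with at most $R$ matching edges.

Give the $i$th edge of $G$ the cost $1+2^{-i}$, so that distinct edge sets have distinct costs. Let $Q_a$ be the cheapest escape from $a$. It also has at most $R$ matching edges.

We claim that if $Q_a$ and $Q_c$ meet outside $U_1$, where $a\ne c$, then they coincide from their first common matching edge onwards. Let $e$ be the first matching edge of $Q_a$ lying on $Q_c$, and $f$ the first of $Q_c$ lying on $Q_a$.

Suppose the two paths traverse $e$ in opposite directions. Go from $r$ to $a$, along $Q_a$ through $e$, backwards along $Q_c$ to $c$, and return to $r$. This is an ear with at most $2R$ matching edges and interior outside $U_1$, contrary to maximality. So they traverse $e$ in the same direction, and likewise $f$.

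Write $Q[e]$ for the cost of the part of $Q$ starting with $e$. Following $Q_a$ to $e$ and then $Q_c$ gives an escape from $a$. The symmetric construction gives an escape from $c$. Therefore

$$Q_a[e]\le Q_c[e]\le Q_c[f]\le Q_a[f]\le Q_a[e].$$

Equality holds throughout. So $e=f$ and the two final parts coincide, which proves the claim.

Now take the remaining neighbours $a$ in turn, skipping those already included. Add the ear formed by $ra$ and $Q_a$, up to the first vertex already included, and run through it from both ends. Labels created from $r$ have depth at most $R$. By the claim and induction, a label created from the other end backtracks along $Q_a$ all the way to $U_1$. Its depth is therefore at most $R+2R$. ∎

*Upper bound in Theorem 3.* By Lemmas 1 and 2, it suffices to treat a blossom rooted at its base. So we may assume that every vertex is reachable.

Apply Lemma 7 and shrink $U$ into the root. The first matching edge of every even path lies in $U$. Keeping only the part of a path after its last vertex in $U$, we see that every remaining distance falls by at least 1.

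Label the shrunken graph by induction. Attach each child of its root to the label of the appropriate neighbour in $U$. The paths are simple, and

$$\ell(x)\le3R+3R(d(x)-1)=3R\,d(x).\qquad∎$$

*Upper bounds in the Corollary.* Every labelling has depth at most $n/2$, which settles $k=1$.

For $k=2$, stop the search after all steps up to time $s=\sqrt{n/12}$. Every $x$ with $d(x)\le s$ is then outer. By Lemma 1(iv), each vertex of a blossom is within distance $2s$ of its base. Theorem 3 and Lemma 2 label the outer vertices with width 1 and stretch $6s$.

Add any complete labelling of width 1, sharing only the root. It serves the other vertices with stretch $n/(2s)$. Both bounds equal $\sqrt{3n}$.

The bound for general $k$ follows from Theorem 1. ∎

## 6. LOWER BOUNDS

Let $N_1\ge\cdots\ge N_m\ge m$ be integers. The corresponding *ladder* is the path $v_0v_1\ldots v_{2N_1}$, with root $v_0$ and matching edges $v_{2j-1}v_{2j}$, together with the chords $v_{2i-2}v_{2N_i}$ for $1\le i\le m$.

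Vertices of odd index have degree 2. So an even path climbs from $v_0$, takes at most one chord, and after a chord can only descend. For $i\le m$ there is thus exactly one even path to $v_{2i-1}$ for each chord $j\le i$. Its length is

$$N_j-(i-j),\tag{3}$$

and it begins with the even path to $v_{2m-1}$ through chord $j$.

*Lower bounds in Theorem 1 and the Corollary.* Put $N_m=m$ and $N_{i-1}=\lfloor\sigma N_i\rfloor+2$. For $j<i$, the length (3) is at least $N_{i-1}-1>\sigma N_i$. A labelling of stretch $\sigma$ must therefore reach $v_{2i-1}$ through chord $i$, for every $i$. This puts $m$ distinct labels at $v_{2m-1}$.

Let $\varepsilon=\sigma-1$. Then $N_{i-1}+2/\varepsilon\le\sigma(N_i+2/\varepsilon)$, so

$$N_1+2/\varepsilon\le\sigma^{m-1}(m+2/\varepsilon).\tag{4}$$

Since $m\varepsilon\le\sigma^m-1$, the ladder has at most $5(\sigma^{2m-1}-1)/\varepsilon$ vertices. For $m=W(n,\sigma)+1$ it must have more than $n$ vertices. Hence

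$$3W(n,\sigma)\ge2W(n,\sigma)+1>\frac{\log(1+\varepsilon n/5)}{\log\sigma}.$$

As $\varepsilon n\ge1$, this proves Theorem 1.

For $m=k+1$ and $\sigma\ge2$, (4) gives $N_1\le(k+3)\sigma^k$. Thus, for large $n$, width $k$ cannot guarantee stretch $((n-1)/(2k+6))^{1/k}$. ∎

*Lower bound in Theorem 3.* For $1\le i\le\lfloor R/2\rfloor$, take a ladder with $m=2$, $N_2=2$ and $N_1=R-2i+2$. Identify the root of each ladder after the first with the vertex $v_3$ of the preceding one.

In each ladder, $v_3$ is within distance 2 of the ladder's root, and every vertex is within distance $N_1$. So $d\le R$ throughout.

The only even path to $v_1$ within a ladder reaches $v_3$ after $N_1-1$ matching edges. With width 1, this determines the label at $v_3$. The last such vertex therefore has depth

$$\sum_{i=1}^{\lfloor R/2\rfloor}(R-2i+1)=\lfloor R^2/4\rfloor.\qquad∎$$

*Lower bound in Theorem 2.* We define graphs $H_j$, each with a *base* and an *exit*. The graph $H_0$ is a single vertex serving as both. To form $H_{j+1}$, take two copies of $H_j$ and match their bases to new vertices $a_1,a_2$. Join a new base to $a_1$ and $a_2$, and join the two old exits, by nonmatching edges. The new exit is $a_2$.

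The graph $H_j$ has $L_j=2^{j+1}-2$ matching edges. An even path from the base of $H_{j+1}$ to $a_2$ must pass through $a_1$, cross the first copy from base to exit, and cross the second from exit to base. By induction, this path is unique and contains every vertex.

Take the largest $g$ for which $H_g$ has at most $n$ vertices, and root $H_g$ at its base. Consider one of the $2^{g-j}$ disjoint copies of $H_j$, where $g/2\le j\le g$. It is joined to the rest of the graph at most by a matching edge at its base and a nonmatching edge at its exit. So every even path to its exit ends with the spanning path of the copy.

The distance of this exit is at most $g-j+L_j\le2L_j$. A labelling of stretch $\sigma$ therefore has at least $L_j/2$ labels in the copy with depths in

$$(L_j/2,\ 2\sigma L_j].$$

Over all copies of $H_j$, this gives at least $2^{g-1}$ labels with depths in that interval. The intervals are disjoint for values of $j$ spaced $\lceil\log_24\sigma\rceil$ apart. There are $\Omega(1+g/\log\sigma)$ such values, and $2^g=\Theta(n)$. ∎

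Two questions remain open here: the exact exponent of $n$ in the stretch for a fixed width $k\ge3$, and the best coefficient of $R^2$ in Theorem 3.

## References

1. Arkhipov, P. and Kolmogorov, V. "Blossom VI: A Practical Minimum Weight Perfect Matching Algorithm," arXiv:2604.20351 (2026).
2. Balinski, M. L. "Labelling to Obtain a Maximum Matching," in *Combinatorial Mathematics and Its Applications* (R. C. Bose and T. A. Dowling, eds.), Univ. of North Carolina Press, 1969, Chapter 33.
3. Chvátal, V. and Thomassen, C. "Distances in Orientations of Graphs," *J. Combin. Theory Ser. B*, **24** (1978), 61–75.
4. Droschinsky, A., Mutzel, P. and Thordsen, E. "Shrinking Trees not Blossoms: A Recursive Maximum Matching Approach," *Proc. ALENEX* (2020).
5. Edmonds, J. "Paths, Trees, and Flowers," *Canad. J. Math.*, **17** (1965), 449–467.
6. Gabow, H. N. "The Weighted Matching Approach to Maximum Cardinality Matching," *Fund. Inform.*, **154** (2017), 109–130.
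7. Izumi, T., Kitamura, N. and Yamaguchi, Y. "Forgetting Alternation and Blossoms: A New Framework for Fast Matching Augmentation and Its Applications to Sequential/Distributed/Streaming Computation," arXiv:2511.08210 (2025).
8. Lovász, L. "A Note on Factor-Critical Graphs," *Studia Sci. Math. Hungar.*, **7** (1972), 279–280.
9. Mehlhorn, K. and Nobahari, R. "Gabow's $O(\sqrt n\,m)$ Maximum Cardinality Matching Algorithm, Revisited," arXiv:2603.22909 (2026).
10. Micali, S. and Vazirani, V. V. "An $O(\sqrt{|V|}\,|E|)$ Algorithm for Finding Maximum Matching in General Graphs," *Proc. 21st FOCS* (1980), 17–27.
11. Sleator, D. D. and Tarjan, R. E. "A Data Structure for Dynamic Trees," *J. Comput. System Sci.*, **26** (1983), 362–391.
12. Vazirani, V. V. "A Theory of Alternating Paths and Blossoms for Proving Correctness of the $O(\sqrt V E)$ General Graph Maximum Matching Algorithm," *Combinatorica*, **14** (1994), 71–109.
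13. Witzgall, C. and Zahn, C. T., Jr. "Modification of Edmonds' Maximum Matching Algorithm," *J. Res. Nat. Bur. Standards*, **69B** (1965), 91–98.
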